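# An Attracting Limit Cycle in High-Dimensional AR-ReduNet and Its Removal by a Simple Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive Regularized ReduNet (AR-ReduNet) is a white-box network whose layers are designed as gradient steps on a coding rate reduction objective. However, its regularization parameters are recomputed in every layer without being differentiated, which leaves open whether the iteration converges or ascends any objective. This paper shows that, in general, it does neither. For every distortion $D\in(0,1)$, every sufficiently large dimension $n$, and $5\le k\le n-27$ classes, there is an open set of zero-mean Gaussian mixtures on which the training features oscillate forever. This holds with probability tending to 1 as the sample size grows, simultaneously for all step sizes below any given bound. The cause is a limit cycle of the large-sample dynamics that is attracting up to rotations. The mixtures are imbalanced and ill-conditioned, and the oscillation is small. On specially constructed symmetric data, the cosine similarity of two features swings between values arbitrarily close to 0 and 1. In addition, one extra term per operator restores convergence on every dataset, provided that the ratio of step size to sample size is small enough.

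**Key words:** AR-ReduNet, Hopf Bifurcation, Limit Cycle, Maximal Coding Rate Reduction, Rate-Distortion

## 1 Introduction

The Gaussian rate-distortion (RD) function [1] measures how compact a set of features is. Its log-determinant approximation [2] underlies the Maximal Coding Rate Reduction (MCR$^2$) principle [3], and unrolling gradient ascent on the MCR$^2$ objective gives ReduNet [4]. This network is called white-box because each layer is an optimization step for a known objective.

Huang, Yan, Dai, and Tang [5] improved the approximation by introducing a parameter $\alpha$ that depends on the covariance matrix. They reported higher accuracy for the resulting network, AR-ReduNet. Each of its layers first computes $\alpha$ from the current features and then takes a gradient step as if $\alpha$ were constant. Consecutive layers therefore ascend different functions.

Existing theory does not cover this iteration. The landscape analysis of Ref. [6] and the convergence theorem of Ref. [7] concern a penalized objective with $\alpha=1$. The closest work is Ref. [8], which recognizes that the parameters are frozen and bounds the resulting gradient error by a constant. It proves finite termination for a variant that stops moving a sample when its update direction falls below a threshold, and the threshold must exceed that constant. The behavior of AR-ReduNet itself is not determined there.

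This raises a basic question: *with small steps, does AR-ReduNet always converge, and does it ascend some objective, even if not the intended one?* The contributions of this paper are as follows.

1. Both answers are negative for every $D\in(0,1)$, large $n$, and $5\le k\le n-27$. For suitable class weights, the large-sample dynamics has a limit cycle that is attracting up to rotations (Theorem 1). Hence AR-ReduNet fails to converge, with high probability, on large samples from an open set of zero-mean Gaussian mixtures (Theorem 2). For these label sets, no continuous objective is strictly increased by every nonstationary layer (Corollary 1). On special symmetric data, individual features swing through almost $90^\circ$ (Theorem 3).
2. Restoring the omitted derivative of $\alpha$ costs one more matrix inverse per operator. The corrected network, like ReduNet, converges on every dataset when the ratio of step size to sample size is small (Theorem 4).

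Several ideas are borrowed. Normalized Gaussian laws are preserved by linear maps followed by normalization [9], and this is used much like the invariant families of coupled oscillators in Ref. [10]. Producing cycles by Hopf bifurcation in three-dimensional competitive systems is classical [11]. Theorem 4 uses the standard Łojasiewicz argument [12].

Section 2 fixes the notation. Section 3 introduces a three-dimensional family of states, and Section 4 chooses its parameters and proves stability. Section 5 treats finite datasets, and Section 6 concludes.

## 2 Preliminaries

Fix a distortion $D=\epsilon^2\in(0,1)$. Let $\mathcal S$ be the set of positive semidefinite $n\times n$ matrices of trace 1. For $\Sigma\in\mathcal S$, let $\alpha(\Sigma)\in[0,1]$ be the unique root of
$$\det(\alpha I+n\Sigma)=1.\tag{1}$$
The approximation of Ref. [5] is $\widetilde R(\Sigma)=\frac12\log\det(\alpha(\Sigma)I+\frac nD\Sigma)$. Define
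$$a(\Sigma)=D\alpha(\Sigma)/n,\qquad Q(\Sigma)=(\Sigma+a(\Sigma)I)^{-1}.$$
Both $\alpha I+n\Sigma$ and $\Sigma+aI$ are positive definite. By the implicit function theorem, $\alpha$, $\widetilde R$, and $Q$ are real analytic near the compact set $\mathcal S$.

Let $Z=[z_1,\ldots,z_m]$ consist of unit features in $k$ classes, initialized as the normalized samples. Let $\pi_j$ be the proportion of class $j$, let $\Sigma_j$ be the average of $zz^{\rm T}$ over that class, and put $\Sigma=\sum_j\pi_j\Sigma_j$. The objective is $\Delta\widetilde R=\widetilde R(\Sigma)-\sum_j\pi_j\widetilde R(\Sigma_j)$.

The operators of Ref. [5] are $E=Q(\Sigma)/m$ and $C_j=Q(\Sigma_j)/m$. Thus a training layer with step size $\eta$ acts on class $j$ by
$$z\leftarrow\frac{(I+hG_j)z}{\|(I+hG_j)z\|},\qquad G_j=Q(\Sigma)-Q(\Sigma_j),\qquad h=\frac\eta m.\tag{2}$$
ReduNet is the case $\alpha\equiv1$. Write $\Delta_G(z)=Gz-(z^{\rm T}Gz)z$ for the tangential part of $Gz$.

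We use the Hopf theorem in the following form [13, Chapters 3 and 5]. Consider an equilibrium of a smooth one-parameter family of vector fields. Suppose that a simple pair of eigenvalues $\pm{\rm i}\omega$ of its Jacobian $J$ crosses the imaginary axis with positive speed, while the other eigenvalues have negative real parts. Let $f_2,f_3$ be the second and third derivatives of the field at the crossing. Take $Jq={\rm i}\omega q$ and $J^{\rm T}p=-{\rm i}\omega p$ with $\|q\|=\langle p,q\rangle=1$, and set
$$l_1={\rm Re}\big\langle p,\ f_3(q,q,\bar q)-2f_2\big(q,J^{-1}f_2(q,\bar q)\big)+f_2\big(\bar q,(2{\rm i}\omega I-J)^{-1}f_2(q,q)\big)\big\rangle.\tag{3}$$
If $l_1<0$, a hyperbolic attracting periodic orbit exists just past the crossing. As the parameter returns to the crossing, the orbit shrinks to the equilibrium, is asymptotically an ellipse in the critical eigenplane, and has period tending to $2\pi/\omega$.

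For a planar system $\dot s=Ms+f(s)$ with $f$ homogeneous quadratic, $l_1$ has the sign of
$$({\rm div}f)(M\bar f),\tag{4}$$
where $\bar f$ is the time average of $f$ on a nonzero orbit of $\dot s=Ms$. Indeed, (4) is invariant under linear changes of coordinates. When $M$ is skew-symmetric, it is a positive multiple of the coefficient in Ref. [14, Eq. (3.4.11)].

## 3 A Parameterized Family of Mean-Field States

### 3.1 The Mean-Field Flow

For $S\in\mathcal S$, let $\Phi(S)=\mathbb E[gg^{\rm T}/\|g\|^2]$ with $g\sim N(0,S)$. The map $\Phi$ is continuous, commutes with orthogonal conjugation, and preserves ranges. It is smooth on the manifold $\mathcal S_\rho\subset\mathcal S$ of matrices of rank $\rho$.

Up to normalization, a layer applies one linear map to a whole class. This suggests the following *mean-field flow* on $\mathcal S^k$:
$$\dot S_j=\mathcal F_j(S):=G_jS_j+S_jG_j-2\,{\rm tr}(G_jS_j)S_j,\tag{5}$$
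where $G_j$ is computed from the matrices $\Sigma_j=\Phi(S_j)$. Its relation to (2) is proved in Section 5. The field $\mathcal F$ is continuous. It is also tangent to, and smooth on, each product $\mathcal N=\prod_j\mathcal S_{\rho_j}$.

**Lemma 1** The matrices $\Sigma_j=\Phi(S_j)$ are local coordinates on $\mathcal N$. If $a=a(\Sigma)$ and $a_j=a(\Sigma_j)$ are frozen at their values at a point, then near that point (5) becomes a Riemannian gradient flow of
$$V=\log\det(\Sigma+aI)-\sum_j\pi_j\log\det(\Sigma_j+a_jI).$$

*Proof.* When $S_j$ moves as in (5) with a symmetric matrix $G$, the vector $z=g/\|g\|$ moves with velocity $\Delta_G(z)$. Hence $\dot\Sigma_j=\mathcal M_jG$, where for symmetric $H$,
$${\rm tr}(H\,\mathcal M_jG)=2\,\mathbb E[\Delta_H(z)^{\rm T}\Delta_G(z)].$$
Thus $\mathcal M_j$ is self-adjoint and positive semidefinite. Its kernel consists of the $G$ that act as a scalar on the range of $\Sigma_j$, and these form the normal space of $\mathcal S_{\rho_j}$. So $\mathcal M_j$ is positive definite on the tangent space, and $d\Phi$ is onto.

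Finally, $dV=\sum_j\pi_j{\rm tr}(G_j\,d\Sigma_j)$. The required metric is $\sum_j\pi_j\langle\cdot,\mathcal M_j^{-1}\cdot\rangle$. ∎

### 3.2 A Three-Dimensional Invariant Family

Let $5\le k\le n-27$. Split $\mathbb R^n$ into orthogonal coordinate blocks,
$$\mathbb R^n=\mathbb Re_0\oplus\bigoplus_{j\ne4}\mathcal P_j,\qquad \dim\mathcal P_j=r_j\ge1,\qquad r=(r_1,r_2,r_3)^{\rm T}=(9,10,11)^{\rm T}.$$
Let $P_j$ be the projector onto $\mathcal P_j$, and let $\Gamma$ be the group of block-diagonal orthogonal matrices. Put $\nu=n^{-1/2}$. For $\beta\in\mathbb R^3$ near $\mathbf 1=(1,1,1)^{\rm T}$, choose the weights
$$n\pi_i=r_i(1+\nu\beta_i)\quad(i\le3),\qquad n\pi_4=1-31\nu.$$
Divide the remaining weight among the classes $j\ge5$ in proportion to $r_j$.

Consider the states with $S_i\propto\zeta_ie_0e_0^{\rm T}+P_i$ and $\zeta_i>0$ for $i\le3$, with $S_4=e_0e_0^{\rm T}$, and with $S_j=P_j/r_j$ for $j\ge5$. Their feature covariances are
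$$\Sigma_i=y_ie_0e_0^{\rm T}+\frac{1-y_i}{r_i}P_i,\qquad \Sigma_4=e_0e_0^{\rm T},\qquad\Sigma_j=\frac{P_j}{r_j}.\tag{6}$$
Here $y_i=\psi_i(\zeta_i):=\mathbb E\frac{\zeta_i\Xi_i}{1+\zeta_i\Xi_i}$, and $\Xi_i$ is the ratio of independent $\chi^2_1$ and $\chi^2_{r_i}$ variables.

Every $G_j$ is scalar on every block, so this family is invariant under (5). If $\gamma_i^0$ and $\gamma_i^1$ are the eigenvalues of $G_i$ on $e_0$ and $\mathcal P_i$, then
$$\dot\zeta_i=2\zeta_i(\gamma_i^0-\gamma_i^1).\tag{7}$$

Write $y_i=\nu x_i$. The eigenvalues $\lambda_0$ and $\lambda_j$ of $\Sigma$ on $e_0$ and $\mathcal P_j$ satisfy
$$n\lambda_0=1-31\nu+\nu\sum_{i\le3}n\pi_ix_i,\qquad n\lambda_i=(1+\nu\beta_i)(1-\nu x_i),\qquad n\lambda_j=1+\nu^3\frac{31-r^{\rm T}\beta}{1-31\nu^2}\tag{8}$$
for $i\le3$ and $j\ge5$. With $\alpha=\alpha(\Sigma)$ and $\alpha_i=\alpha(\Sigma_i)$, define
$$v_l=\frac1{D\alpha+n\lambda_l},\qquad \phi_i(x_i)=\frac1{x_i+\nu D\alpha_i}-\frac{\nu r_i}{1-\nu x_i+\nu^2r_iD\alpha_i}.$$
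Also put $\mu_i(x_i)=\zeta_i\psi_i'(\zeta_i)/\nu$ and $F_i=\nu(\gamma_i^0-\gamma_i^1)$. After time is multiplied by $2/\nu$, (7) becomes
$$\dot x_i=\mu_i(x_i)F_i(x,\beta),\qquad F_i=\frac{v_0-v_i}{\nu}-\phi_i(x_i),\qquad i=1,2,3.\tag{9}$$
This system does not depend on $k$ or on $r_5,\ldots,r_k$.

**Lemma 2** As $\nu\to0$, the following hold in $C^3$ on a fixed neighborhood of $(x,\beta)=(\mathbf 1,\mathbf 1)$:
$$\alpha=O(\nu^4),\qquad \phi_i=\frac1{x_i+\nu D}-\nu r_i+o(\nu),\qquad\mu_i\to x_i,\tag{10}$$
$$F_i\to\beta_i+31-x_i-\frac1{x_i}-r^{\rm T}x.\tag{11}$$

*Proof.* Equation (1) for $\Sigma$ reads
$$\nu^2\Big[\log(\alpha+n\lambda_0)+\sum_{i\le3}r_i\log(\alpha+n\lambda_i)\Big]+(1-31\nu^2)\log(\alpha+n\lambda_5)=0.$$
The left side is analytic in $(\alpha,\nu,x,\beta)$, and its $\alpha$-derivative is 1 at $\alpha=\nu=0$. At $\alpha=0$, the terms linear in $n\lambda_l-1$ cancel because ${\rm tr}\,\Sigma=1$, which leaves $O(\nu^4)$. Hence $\alpha$ is $\nu^4$ times an analytic function.

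Equation (1) for $\Sigma_i$ reads
$$(1-(r_i+1)\nu^2)\log\alpha_i+\nu^2\log(\nu\alpha_i+x_i)+r_i\nu^2\log\Big(\nu^2\alpha_i+\frac{1-\nu x_i}{r_i}\Big)=(2r_i+1)\nu^2\log\nu.$$
Thus $\alpha_i$ is an analytic function of $(x_i,\nu,\nu^2\log\nu)$, and $\alpha_i\to1$ with all derivatives. This gives the estimate for $\phi_i$, and (11) follows from (8).

Since $r_i\ge9$, we have $\mathbb E\,\Xi_i^4<\infty$. Hence $\psi_i\in C^4[0,\infty)$ and $\psi_i'>0$. As a function of $y=\psi_i(\zeta)$, the quantity $\zeta\psi_i'(\zeta)$ is therefore $C^3$ up to $y=0$, where it has value 0 and slope 1. This proves $\mu_i\to x_i$ in $C^3$. ∎

## 4 Choice of the Class Weights and Stability of the Cycle

In Lemmas 3–5, $\nu$ is sufficiently small in terms of $D$, and asymptotic notation refers to $\nu\to0$.

### 4.1 Choice of the Parameter $\beta$

By (11), each $\bar x$ near $\mathbf 1$ is an equilibrium of (9) for a unique $\beta=\beta(\bar x)$ near $\mathbf 1$, and $\beta(\mathbf 1)\to\mathbf 1$. We use $\bar x$ as the parameter.

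Let $u_l=(\alpha+n\lambda_l)^{-1}$ and $U={\rm tr}(\alpha I+n\Sigma)^{-1}\ge n/2$. Differentiating (1) gives $\partial\alpha/\partial x_j=-\nu n\pi_j(u_0-u_j)/U$. The Jacobian of (9) at $\bar x$ is therefore
$$J_{ij}=\mu_i\big[\delta_{ij}d_i-v_0^2\,n\pi_j(1-A_iB_j)\big],\tag{12}$$
where
$$d_i=-(1+\nu\beta_i)v_i^2-\phi_i'(\bar x_i),\qquad A_i=\frac DU\Big(1-\frac{v_i^2}{v_0^2}\Big),\qquad B_j=u_0-u_j.$$

The off-diagonal entries of $J$ are negative. Put $\Lambda=\sqrt{r_2}\,{\rm diag}(\sqrt{J_{21}/J_{12}},\,1,\,\sqrt{J_{23}/J_{32}})$. Then
$$\Lambda J\Lambda^{-1}=Y+\kappa K,$$
where $Y$ is symmetric, and the only nonzero entries of $K$ are $K_{13}=-K_{31}=1$. Moreover,
$$\kappa=0\iff J_{12}J_{23}J_{31}=J_{21}J_{32}J_{13}.\tag{13}$$
By Lemma 2, as $C^1$ functions of $\bar x$,
$$\kappa\to0,\qquad Y\to{\rm diag}(1/\bar x_i-\bar x_i)-ww^{\rm T},\qquad w_i=\sqrt{r_i\bar x_i}.$$

At $\bar x=\mathbf 1$, the limit of $Y$ has eigenvalues $0,0,-30$, and that of $\Lambda$ is ${\rm diag}(\sqrt{r_i})$. Choose an orthogonal matrix $\mathcal O$, depending smoothly on $Y$, such that $\mathcal O^{\rm T}Y\mathcal O$ is block diagonal, with a $2\times2$ block $Y_s$ and a scalar near $-30$.

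In the limit, the derivative of $\bar x\mapsto Y_s$ at $\mathbf 1$ sends $\xi$ to the compression of $-2\,{\rm diag}(\xi)$ to $w^\perp$. If this compression vanishes, testing it on the vectors of $w^\perp$ with two nonzero coordinates gives $\xi_i/r_i+\xi_j/r_j=0$ for all $i\ne j$. Hence $\xi=0$.

It follows that, for small $\nu$, the map $\bar x\mapsto Y_s$ has a smooth inverse on a fixed ball about 0 in the symmetric $2\times2$ matrices, with uniformly bounded derivative. Let $x^*$ be the point where $Y_s=0$. Then $x^*\to\mathbf 1$.

The next lemma isolates the effect of the adaptive parameter.

**Lemma 3** We have $\kappa(x^*)\ne0$.

*Proof.* We first show that $v_1,v_2,v_3$ are distinct at $x^*$. Since $A_iB_j=O(\nu^2)$, (12) gives
$$Y={\rm diag}(\mu_id_i)-\tilde w\tilde w^{\rm T}+O(\nu^2),\qquad\tilde w_i=v_0\sqrt{\mu_i\,n\pi_i}.$$
At $x^*$, the matrix $Y$ has rank one, so $Y_{ii}=Y_{ij}Y_{il}/Y_{jl}$ for distinct $i,j,l$. Hence $d_i=O(\nu^2)$.

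Since $x^*\to\mathbf 1$ and $\beta\to\mathbf 1$, (8) gives $v_i=1+o(\nu)$ for $i=1,2,3$. By (10), it follows that $(x_i^*+\nu D)^{-2}=1+\nu+o(\nu)$. Therefore
$$\phi_i(x_i^*)=1+\nu/2-\nu r_i+o(\nu).$$
At equilibrium, $v_i=v_0-\nu\phi_i$. Thus $v_i-v_j=\nu^2(r_i-r_j)+o(\nu^2)$, which is nonzero for $i\ne j$.

Next, with indices modulo 3, direct expansion gives
$$\prod_i(1-A_iB_{i+1})-\prod_i(1-A_{i+1}B_i)=-\det\big[\,1+A_iB_i,\ A_i,\ B_i\,\big]_{i=1}^3.\tag{14}$$
Divide the second column by $D/U$. Because $u_i=v_i/(1+(1-D)\alpha v_i)$, the three rows are then the values at $v_1,v_2,v_3$ of a single vector function of $v$. This function converges in $C^2$ near $v=1$ to $(1,\,1-v^2,\,1-v)$.

By taking divided differences, the rescaled determinant divided by $\prod_{i<j}(v_j-v_i)$ tends to $-1$. So (14) is nonzero, and the claim follows from (12) and (13). ∎

**Lemma 4** Along a suitable curve of parameters $\bar x=\mathbf 1+o(1)$, system (9) has a Hopf bifurcation with $l_1<0$. The coordinate $x_1$ is not constant on the bifurcating orbits.

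*Proof.* The vectors $g_1=(11,0,-9)^{\rm T}$ and $g_2=\pm(1,-2,1)^{\rm T}$ lie in $r^\perp$. They are orthogonal for the inner product $\sum_ir_i\xi_i\xi_i'$, with squared norms 1980 and 60. Choose $\mathcal O$ so that, in the limit at $\bar x=\mathbf 1$, its first two columns are $\Lambda g_1/\sqrt{1980}$ and $\Lambda g_2/\sqrt{60}$.

The compression of $K$ to the plane $w^\perp$ spanned by these columns is nonzero, since $w_2\ne0$. By Lemma 3, we may choose the sign of $g_2$ so that the compression of $\kappa(x^*)K$ is $\kappa_*\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, where $0<\kappa_*\to0$.

Put $\sigma=-1/10$. For $|\theta|\le1$, define $\bar x(\theta)$ by $Y_s=\kappa_*\,{\rm diag}(\theta+\sigma,\theta-\sigma)$. Both $\bar x(\theta)-x^*$ and $\bar x'(\theta)$ are $O(\kappa_*)$. Since $\kappa\to0$ in $C^1$, we get $\kappa(\bar x(\theta))=\kappa(x^*)+o(\kappa_*)$ in $C^1$. In the coordinates $\mathcal O^{\rm T}\Lambda(x-\bar x)$, the Jacobian is therefore
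$$\begin{pmatrix}\kappa_*(M+\theta I+o(1))&O(\kappa_*)\\O(\kappa_*)&-30+o(1)\end{pmatrix},\qquad M=\begin{pmatrix}\sigma&-1\\1&-\sigma\end{pmatrix},$$
with estimates that hold in $C^1$ with respect to $\theta$.

Conjugation by a matrix $I+O(\kappa_*)$ removes the off-diagonal blocks and changes the diagonal blocks by $O(\kappa_*^2)$. So one eigenvalue is near $-30$, and the other two are $\kappa_*(\theta\pm{\rm i}\omega_0+o(1))$, where $\omega_0=\sqrt{1-\sigma^2}$. This pair crosses the imaginary axis with positive speed at some $\theta_*=o(1)$.

We now evaluate (3) at $\theta_*$ in these coordinates. The vectors $p,q$ can be chosen to converge to the corresponding vectors for $M$, the tensor $f_3$ is bounded, and
$$\kappa_*J^{-1}\to{\rm diag}(M^{-1},0),\qquad\kappa_*(2{\rm i}\omega I-J)^{-1}\to{\rm diag}\big((2{\rm i}\omega_0I-M)^{-1},0\big).$$
Hence, for either sign of $g_2$, $\kappa_*l_1$ converges to the coefficient (3) of a planar system $\dot s=Ms+f(s)$. Here $f$ is the limiting quadratic part of (9), restricted and projected to the first two coordinates.

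By Lemma 2, this quadratic part is $-\xi_i^2-\xi_i\,r^{\rm T}\xi$, where $\xi=x-\mathbf 1$. Thus $f$ is the gradient in $s$ of $-\frac13\sum_ir_i\xi_i^3$ at $\xi=s_1g_1/\sqrt{1980}+s_2g_2/\sqrt{60}$. Explicitly,
$$f(s)=\big(b_1s_1^2+2b_2s_1s_2,\ \ b_2(s_1^2-s_2^2)\big),\qquad b_1=-\frac1{\sqrt{495}},\quad b_2=\mp\frac1{\sqrt{60}}.$$

On a suitably scaled orbit of $\dot s=Ms$, the averages of $s_1^2$, $s_2^2$, and $s_1s_2$ are $1$, $1$, and $\sigma$. So $\bar f=(b_1+2b_2\sigma,\,0)$, while ${\rm div}f=2b_1s_1$. Expression (4) equals
$$2\sigma b_1(b_1+2b_2\sigma).$$
This is negative, because $\sigma<0$ and $|2b_2\sigma|<0.026<|b_1|$.

Finally, the critical eigenplane tends to $r^\perp$, on which $\xi_1$ does not vanish identically. Hence $x_1$ is not constant on the small orbits. ∎

### 4.2 Stability Outside the Family

The orbit of Lemma 4 is so far attracting only among the states (6). Let $S^*$ be the equilibrium at $\theta_*$, and let $\mathcal N$ be the fixed-rank product containing it. By (8) and (10),
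$$n\lambda_0=1-\nu+o(\nu),\qquad n\lambda_j=1+o(\nu)\quad(j\ne0,4),\qquad a=O(n^{-3}).\tag{15}$$

In the coordinates of Lemma 1, the tangent space of $\mathcal N$ is $\mathcal T_0\oplus\mathcal T_1$. The space $\mathcal T_0$ is tangent to the family (6). The space $\mathcal T_1$ consists of the tuples $(H_j+[\Omega_j,\Sigma_j])_j$, where $\Omega_j$ is skew-symmetric, $H_j$ is symmetric, traceless, and supported on $\mathcal P_j$, and $H_4=0$. This decomposition uses $y_i<(1-y_i)/r_i$.

**Lemma 5** At $S^*$, the following hold.

1. The linearization of (5) preserves $\mathcal T_1$. On $\mathcal T_1$ it is self-adjoint for the metric of Lemma 1 and negative semidefinite. Its kernel there consists exactly of the common rotations $([\Omega,\Sigma_j])_j$.
2. Each $G_j$ acts as a scalar on the range of $S_j^*$. This scalar exceeds every eigenvalue of $G_j$ on $\ker S_j^*$ by at least $n/3$.

*Proof.* The linearization commutes with $\Gamma$, and $\mathcal T_1$ is the kernel of averaging over $\Gamma$. So $\mathcal T_1$ is preserved. The differentials of $a(\Sigma)$ and $a(\Sigma_j)$ are $\Gamma$-invariant and hence vanish on $\mathcal T_1$. By Lemma 1, the linearization on $\mathcal T_1$ is the Riemannian Hessian of $V$.

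Differentiate $V$ twice along $\Sigma_j(t)=e^{t\Omega_j}(\Sigma_j+tH_j)e^{-t\Omega_j}$, using
$$(\log\det(\Sigma+aI))''={\rm tr}(Q\Sigma'')-{\rm tr}(Q\Sigma'Q\Sigma').$$
The mixed terms vanish, because $Q$ commutes with $H_j$ and $[\Omega_j,\Sigma_j]$ has zero diagonal blocks. This gives
$$V''=-\sum_{j\ne4}\pi_j\Big[\frac{\pi_j}{(a+\lambda_j)^2}-\frac1{(a_j+\lambda_j/\pi_j)^2}\Big]\|H_j\|_F^2+2\sum_{l<l'}Q_{ll}Q_{l'l'}\,\mathcal B_{ll'}.\tag{16}$$
The last sum runs over pairs of coordinates, and
$$\mathcal B_{ll'}=\Big(\sum_jc_j\Big)\Big(\sum_jc_j\omega_j^2\Big)-\Big(\sum_jc_j\omega_j\Big)^2,\qquad c_j=\pi_j\big((\Sigma_j)_{ll}-(\Sigma_j)_{l'l'}\big),\quad\omega_j=(\Omega_j)_{ll'}.$$

The square bracket in (16) is positive if $\lambda_j(\pi_j^{-1/2}-1)>a$. This holds by (15), since the left side is at least $\lambda_j\pi_4/2\sim1/(2n^2)$.

The quantity $\mathcal B_{ll'}$ is symmetric in $l,l'$, and it is unchanged when a constant is added to all $\omega_j$. There are three cases.

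- If $l$ and $l'$ lie in the same block, all $c_j$ vanish.
- If they lie in different blocks $\mathcal P_j$ and $\mathcal P_{j'}$, then $\mathcal B_{ll'}=-\lambda_j\lambda_{j'}(\omega_j-\omega_{j'})^2$.
- If $l$ lies in $\mathcal P_j$ and $l'$ is the coordinate $e_0$, then $c_j>0$ and $c_i\le0$ for $i\ne j$. After normalizing $\omega_j=0$,
$$\mathcal B_{ll'}=-(\lambda_j-\lambda_0)\sum_{i\ne j}|c_i|\omega_i^2-\Big(\sum_{i\ne j}c_i\omega_i\Big)^2,$$
and $\lambda_j>\lambda_0$ by (15).

Thus $V''\le0$. Equality holds exactly when all $H_j$ vanish and, for every pair $l,l'$, the $\omega_j$ with $c_j\ne0$ coincide. Such a tangent vector is a common rotation. This proves part 1.

For part 2, $G_j$ is scalar on the range because $F_1=F_2=F_3=0$. The largest eigenvalue of $\Sigma_j$ is at least $1/n$, and $0<a_j\le1/n$. By (15), the eigenvalues of $Q(\Sigma)$ differ by $O(\sqrt n)$. The gap is therefore at least
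$$\frac1{a_j}-\frac1{a_j+1/n}-O(\sqrt n)\ge\frac n2-O(\sqrt n).\qquad∎$$

**Theorem 1** For every $D\in(0,1)$ there is $n_0(D)$ with the following property. If $n\ge n_0(D)$ and $5\le k\le n-27$, then for suitable class weights, (5) has a periodic orbit of the form (6) on which $y_1$ is not constant. Let $\mathcal A$ be the union of its images under common orthogonal conjugations.

1. Every solution in $\mathcal S^k$ that starts sufficiently near $\mathcal A$ converges to $\mathcal A$.
2. For all $T,\varepsilon>0$ there is $\delta>0$ such that the following holds. Suppose that a sequence in $\mathcal S^k$ satisfies
$$S^{(\ell+1)}=S^{(\ell)}+h\big(\mathcal F(S^{(\ell)})+\mathcal E_\ell\big),\tag{17}$$
where $h>0$, $\sup_\ell\|\mathcal E_\ell\|$, and ${\rm dist}(S^{(0)},\mathcal A)$ are at most $\delta$. Then for every $\ell_0$ there is a solution $S(t)$ in $\mathcal A$ with $\|S^{(\ell_0+\ell)}-S(\ell h)\|\le\varepsilon$ whenever $0\le\ell h\le T$.

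*Proof.* Take $n_0$ large enough for Lemmas 3–5, and fix $n$ and $k$. Let $\mathcal C$ be the orbit of Lemma 4 for $\theta$ slightly larger than $\theta_*$.

*Step 1: Attraction within $\mathcal N$.* The stabilizer of each point of $\mathcal C$ is $\Gamma$, and the class spectra determine $y$. So $\mathcal A$ is a compact manifold of dimension $N+1$, where $N=\dim{\rm O}(n)-\dim\Gamma$. The period map fixes it pointwise.

On $\mathcal T_0$, the Floquet multipliers are 1 and two numbers inside the unit circle. On $\mathcal T_1$, Lemma 5 and continuity as $\theta\downarrow\theta_*$ show that all but $N$ multipliers are inside the unit circle. The remaining $N$ equal 1 and belong to the common rotations.

Thus the period map has spectral radius less than 1 normal to $\mathcal A$. Hence there is $T_1$ such that, near $\mathcal A$ in $\mathcal N$, the flow for any time in $[T_1,T_1+1]$ at least halves the distance to $\mathcal A$.

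*Step 2: Attraction to $\mathcal N$.* Near the rotations of $S^*$, let $N_j$ be the spectral projector for the $n-\rho_j$ smallest eigenvalues of $S_j$. Define
$$\vartheta(S)=\sum_j{\rm tr}(N_jS_j),\qquad\Pi(S)_j=\frac{(I-N_j)S_j}{{\rm tr}((I-N_j)S_j)}.$$
Both maps are smooth, $\Pi$ is a retraction onto $\mathcal N$, and $\|S-\Pi(S)\|=O(\vartheta)$. Since $N_jS_j$ is positive semidefinite, part 2 of Lemma 5 and continuity give
$$d\vartheta(\mathcal F)=2\sum_j\big[{\rm tr}(G_jN_jS_j)-{\rm tr}(G_jS_j)\,{\rm tr}(N_jS_j)\big]\le-\vartheta\tag{18}$$
on a neighborhood $\mathcal U\subset\mathcal S^k$ of the rotations of $S^*$, for all $\theta$ near $\theta_*$. Fix $\theta$ so that also $\mathcal A\subset\mathcal U$.

*Step 3: Perturbed sequences.* In this step, $o(1)$ refers to $\delta\to0$ and is uniform in $\ell$. While the sequence stays in $\mathcal U$, (18) gives $\vartheta_{\ell+1}\le(1-h)\vartheta_\ell+O(h\delta)$. Hence $\vartheta_\ell=O(\delta)$.

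The map $d\Pi(\mathcal F)$ is continuous and equals $\mathcal F$ on $\mathcal N$. So $\Pi(S^{(\ell)})$ satisfies (17) with errors $o(1)$. Since $\mathcal F$ is Lipschitz on $\mathcal N$ near $\mathcal A$, Gronwall's inequality shows that this projected sequence follows the exact flow to within $o(1)$ on each time window of bounded length.

Use consecutive windows with lengths in $[T_1,T_1+1]$. By Step 1, the distance to $\mathcal A$ at the end of a window is at most half the distance at its start, plus $o(1)$. By induction, the sequence never leaves $\mathcal U$ and stays within $o(1)$ of $\mathcal A$. One more application of Gronwall's inequality proves part 2.

The same argument applies to exact solutions. For these, (18) gives $\vartheta\to0$, so the errors in successive windows tend to 0. This proves part 1. ∎

## 5 Application: AR-ReduNet on Finite Datasets

### 5.1 Gaussian Mixtures

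**Theorem 2** Let $D\in(0,1)$, $n\ge n_0(D)$, and $5\le k\le n-27$. There are constants $c_0,T>0$ and a nonempty open set of weights and positive definite covariances for $k$ zero-mean Gaussian classes with the following property.

Fix a mixture in this set and any $\bar\eta>0$, and draw $m$ independent labeled samples. With probability tending to 1 as $m\to\infty$, for every $\eta\in(0,\bar\eta]$, the tenth largest eigenvalue of $\Sigma_1^{(\ell)}$ varies by at least $c_0$ within every block of $\lceil Tm/\eta\rceil$ consecutive layers of AR-ReduNet. In particular, neither the features nor their Gram matrix converge.

*Proof.* On $\mathcal A$, the tenth largest eigenvalue of $\Phi(S_1)$ is $y_1$. Let $2c_0>0$ be the length of its range, and let $T$ be twice the period. Take $\varepsilon$ small, and obtain $\delta$ from Theorem 1.

Consider the mixtures whose weights are at distance less than $\delta'$ from those of Theorem 1, and whose covariances $K_j\succ0$ satisfy ${\rm dist}((K_j/{\rm tr}K_j)_j,\mathcal A)<\delta$. Here $\delta'>0$ is a small constant. This set is open and nonempty.

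Write each sample of class $j$ as $K_j^{1/2}g$ with $g\sim N(0,I)$. By (2), its feature in layer $\ell$ is $W_j^{(\ell)}g/\|W_j^{(\ell)}g\|$, where
$$W_j^{(0)}=K_j^{1/2},\qquad W_j^{(\ell+1)}=(I+hG_j^{(\ell)})W_j^{(\ell)}.$$
These matrices are invertible for large $m$, since $Q$ is bounded and $h\le\bar\eta/m$. Put $S_j^{(\ell)}=W_j^{(\ell)}(W_j^{(\ell)})^{\rm T}/\|W_j^{(\ell)}\|_F^2$.

A uniform law of large numbers holds for bounded functions of a compact parameter that are almost surely continuous at each fixed parameter value [15, Lemma 2.4]. With $m_j$ the size of class $j$ and the convention $0/0=0$, it gives
$$\sup_{\|W\|_F=1}\Big\|\frac1{m_j}\sum_{g\text{ in class }j}\frac{Wgg^{\rm T}W^{\rm T}}{\|Wg\|^2}-\Phi(WW^{\rm T})\Big\|\to0$$
in probability. The supremum covers the data-dependent matrices $W_j^{(\ell)}$ after scaling.

Hence, with probability tending to 1, $\|\Sigma_j^{(\ell)}-\Phi(S_j^{(\ell)})\|\le\delta'$ for all $j$, $\ell$, and $\eta$, and the class proportions are within $2\delta'$ of the weights of Theorem 1. Since $Q$ is Lipschitz on $\mathcal S$, the sequence $S^{(\ell)}$ then satisfies (17) with $\|\mathcal E_\ell\|=O(\delta'+h)$.

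For small $\delta'$ and large $m$, Theorem 1 applies. Every block of $\lceil T/h\rceil$ layers follows at least one full period to within $\varepsilon$. If $\varepsilon$ and $\delta'$ were chosen small enough, uniform continuity of $\Phi$ gives the claimed variation. Finally, the Gram matrix determines the spectrum of $\Sigma_1^{(\ell)}$, so it cannot converge. ∎

**Corollary 1** Fix labels and a step size for which the conclusion of Theorem 2 holds, with $m$ large. There is no continuous function of $Z$ that strictly increases under (2) whenever the layer changes $Z$.

*Proof.* Such a function would converge along the trajectory. Since the layer map is continuous, every accumulation point would be a fixed point. A block of $\lceil Tm/\eta\rceil$ layers that starts close enough to a fixed point is almost constant, which contradicts Theorem 2. ∎

**Remark 1** The bisection of Ref. [5] with tolerance $\delta_0$ determines $\alpha$ to within $4\delta_0/n$, because ${\rm tr}(\alpha I+n\Sigma)^{-1}\ge n/2$ for $\alpha\le1$. This error only contributes to $\mathcal E_\ell$. So Theorem 2 also holds with any sufficiently small tolerance.

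### 5.2 Large Swings of Individual Features

The constant $c_0$ is small, because the orbit is close to a bifurcation. The following theorem shows that a small oscillation of the covariances can drive a large motion of individual features.

**Theorem 3** Let $D,n,k$ be as in Theorem 2, and let $\varepsilon,\bar\eta>0$. There is a finite labeled dataset containing two samples from different classes such that, for every $\eta\in(0,\bar\eta]$, their AR-ReduNet features satisfy
$$\liminf_{\ell\to\infty}\langle z^{(\ell)},z'^{(\ell)}\rangle\le\varepsilon,\qquad\limsup_{\ell\to\infty}\langle z^{(\ell)},z'^{(\ell)}\rangle\ge1-\varepsilon.$$

*Proof.* Put $\zeta_i=e^{2\tau_i}$. Then $y_i=\Psi_i(\tau_i):=\psi_i(e^{2\tau_i})$, and $\Psi_i$ is a continuous, strictly increasing distribution function. Equation (7) becomes $\dot\tau_i=\gamma_i^0-\gamma_i^1$. Let $\tau^{(0)}$ lie on its attracting periodic orbit.

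For a large integer $L$, set $t_{ib}=\Psi_i^{-1}(b/(L+1))$, $b=1,\ldots,L$. For $i\le3$, let class $i$ consist of the vectors
$$e\pm\exp\big(L(\tau_i^{(0)}-t_{ib})\big)\,e_0,\tag{19}$$
where $e$ runs over the coordinate basis of $\mathcal P_i$. Let class 4 consist of $e_0$, and let each class $j\ge5$ consist of the coordinate basis of $\mathcal P_j$. Repeat each list so that the class proportions are within $1/L$ of the weights of Theorem 1 and $m\ge L$.

By induction, the covariances keep the form (6), and the features of the classes $j\ge4$ stay fixed. The other features remain proportional to (19), with $\tau^{(0)}$ replaced by $\tau^{(\ell)}$, where
$$\tau_i^{(\ell+1)}=\tau_i^{(\ell)}+\frac1L\log\frac{1+h\gamma_i^0}{1+h\gamma_i^1},\qquad y_i=\frac1L\sum_{b=1}^L\frac1{1+e^{-2L(\tau_i-t_{ib})}}.$$
As functions of $\tau_i$, the last expressions are distribution functions that converge weakly to $\Psi_i$. The convergence is uniform because $\Psi_i$ is continuous.

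Thus $\tau^{(\ell)}$ is an Euler scheme for (7), with step $h/L$ and errors that tend to 0 uniformly as $L\to\infty$. By the window argument in Step 3 of Theorem 1, $\tau_1^{(\ell)}$ comes within $o(1)$ of each endpoint of the range of $\tau_1$ on the orbit infinitely often.

For large $L$, some $t_{1b}$ lies in the middle third of that range. Take a corresponding sample with the plus sign. Its cosine similarity with the feature $e_0$ of class 4 is $\big(1+e^{-2L(\tau_1^{(\ell)}-t_{1b})}\big)^{-1/2}$. The claim follows by taking $L$ large. ∎

### 5.3 A Simple Correction

Let $Q_1=(\alpha(\Sigma)I+n\Sigma)^{-1}$. By (1), $d\alpha=-n\,{\rm tr}(Q_1d\Sigma)/{\rm tr}\,Q_1$. Hence $d\widetilde R=\frac12{\rm tr}(\widehat Q\,d\Sigma)$, where
$$\widehat Q(\Sigma)=Q(\Sigma)-D\,\frac{{\rm tr}\,Q(\Sigma)}{{\rm tr}\,Q_1}\,Q_1.\tag{20}$$
The *corrected network* uses $\widehat Q$ in place of $Q$ in (2).

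**Theorem 4** For every $n$ and $D\in(0,1)$ there is $h_0(n,D)>0$ such that, on every labeled dataset of nonzero samples with $0<\eta/m\le h_0$, the features of the corrected network converge to a critical point of $\Delta\widetilde R$ on the product of spheres. The same holds for ReduNet and its own objective.

*Proof.* In either case, let $f$ be the objective. Let $\Delta$ be the matrix whose columns are the vectors $\Delta_{G_j}(z)$. Then ${\rm grad}f=\Delta/m$. A layer sends $z$ to $z^+\propto z+\frac h{1+hz^{\rm T}G_jz}\Delta_{G_j}(z)$. Therefore
$$\|z^+-z\|=h\|\Delta_{G_j}(z)\|(1+O(h)),\qquad (z^+)^{\rm T}G_jz^+-z^{\rm T}G_jz=2h\|\Delta_{G_j}(z)\|^2(1+O(h)).$$
By convexity of the squared norm,
$$\|\Sigma^+-\Sigma\|_F^2\le\sum_j\pi_j\|\Sigma_j^+-\Sigma_j\|_F^2\le\frac4m\|Z^+-Z\|_F^2.$$
The coding rate has bounded first and second derivatives on $\mathcal S$, so all implied constants depend only on $n$ and $D$. For $h\le h_0$, Taylor's formula gives
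$$f(Z^+)-f(Z)=\frac hm\|\Delta\|_F^2(1+O(h))\ge\frac12\|{\rm grad}f(Z)\|_F\,\|Z^+-Z\|_F.\tag{21}$$

Hence $f_\ell=f(Z^{(\ell)})$ increases to a limit $f_\infty$. If the limit is attained, then $\Delta=0$ and the sequence is eventually constant.

Otherwise, we use the Łojasiewicz inequality for an analytic function on a compact analytic manifold (see Ref. [12]). It gives $c>0$ and $b\in(0,1)$ such that $\|{\rm grad}f\|_F\ge c|f-f_\infty|^{1-b}$ whenever $f$ is close to $f_\infty$. By (21) and the concavity of $t\mapsto t^b$, for large $\ell$,
$$(f_\infty-f_\ell)^b-(f_\infty-f_{\ell+1})^b\ge\frac{bc}2\|Z^{(\ell+1)}-Z^{(\ell)}\|_F.$$
The steps are summable, so $Z^{(\ell)}$ converges. Since the steps tend to 0, $\Delta=0$ at the limit. ∎

**Remark 2** The threshold $h_0$ does not depend on $m$. So for large $m$, on the datasets of Theorem 2 and with the same step size, ReduNet and the corrected network converge while AR-ReduNet does not.

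## 6 Conclusions

Recomputing the regularization parameter without differentiating it changes the nature of ReduNet. In large dimension and with $5\le k\le n-27$ classes, AR-ReduNet can be trapped near a limit cycle on an open set of zero-mean Gaussian mixtures. Reducing the step size does not remove this behavior, and no continuous objective makes the iteration a strict ascent method. The correction (20) keeps the approximation of Ref. [5] and restores convergence when $\eta/m$ is small.

The counterexamples concern the training phase. They use four classes of weight $O(1/n)$ and nearly singular covariances, and no explicit value of $n_0$ or $c_0$ is obtained. They do not contradict the accuracy gains reported in Ref. [5]. It remains open whether attracting cycles exist for balanced classes or for $k\le4$, and whether the large swings of Theorem 3 occur on an open set of datasets.
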